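# A Short Hardness Proof for the Undirected Shortest Path Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Shortest Path Game two players build a common path from a source to a destination. They choose the edges alternately, and each pays for the edges it chooses. Darmann, Pferschy and Schauer proved that deciding whether the subgame perfect equilibrium meets given cost bounds is PSPACE-complete on undirected graphs, even bipartite ones. We give a short proof of this theorem. It subdivides every arc of a directed bipartite Vertex Geography instance twice and offers in every vertex an exit to the destination, priced so that leaving is cheaper than moving against an arc. Correctness follows from a single induction. Only the edge costs 1, 3, 4 and 6 are used.

## 1. Introduction

Let $G=(V,E)$ be an undirected graph with positive edge costs, and let $s,t$ be two vertices joined by a path. In Shortest Path Game two players $A$ and $B$ alternately extend a walk from $s$ by one edge, with $A$ moving first. An edge is charged to the player who selects it, and play stops when the walk arrives at $t$. Each player minimizes the sum of its own charges. Two rules make sure that $t$ is reached [3]:

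> **(R1)** After every move it must still be possible to reach $t$.
>
> **(R2)** A move is forbidden if it makes a closed subwalk of even length unavoidable.

Call a vertex together with the player to move a *state*. A closed subwalk of even length is the same as a repeated state. Hence a move is feasible exactly if the extended walk can be completed to an $s$–$t$ walk without a repeated state. In a bipartite graph the vertex determines the player to move, so the possible plays are just the simple $s$–$t$ paths.

### 1.1. Solution Concept

The feasible walks form a finite game tree, which is evaluated by backward induction. In each node the player to move, called the *decider*, selects a move minimizing its own remaining cost, given the decisions already fixed further down. Ties are broken first by the opponent's cost and then by a fixed numbering of the vertices. This defines a subgame perfect equilibrium. Its outcome is the *spe-path*, and $c(A)$, $c(B)$ denote the amounts paid along it. The decision problem reads as follows.

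> **Shortest Path Game**
>
> GIVEN: $G$ with its edge costs, the vertices $s,t$, and positive bounds $C_A,C_B$.
>
> QUESTION: Do $c(A)\le C_A$ and $c(B)\le C_B$ both hold?

### 1.2. Related literature

The game is due to Darmann, Pferschy and Schauer [3]. For directed bipartite graphs they obtain PSPACE-completeness by a short reduction from Vertex Geography [3, Theorem 1]. For undirected bipartite graphs they use a separate reduction from Quantified 3-Sat [3, Theorem 3]. It has hexagons for existential variables and octagons for universal ones, and its analysis follows the possible deviations through the variable and clause gadgets. We know of no other proof of the undirected result.

The hardness of Geography on directed graphs goes back to Schaefer [7] and to Lichtenstein and Sipser [5]. Undirected Vertex Geography, in contrast, is solvable in polynomial time, as shown by Fraenkel, Scheinerman and Ullman [4]. Replacing every arc by an undirected gadget is an established way of proving other undirected variants hard. It was used for the misère game by Renault and Schmidt [6], for edge-partizan games by Bosboom et al. [1], and for Grundy values by Burke, Ferland and Teng [2].

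### 1.3. Our contribution

We show that the undirected theorem needs little more than the directed one. From the directed reduction in [3] we take the exits through two extra vertices $z,t$, and the observation that a player who is going to lose leaves at once.

That reduction cannot be made undirected as it stands: with its uniform costs, erasing the directions gives the polynomially solvable game of [4]. The new step is to subdivide every arc twice and to let the price of the exit depend on the vertex. A subdivision vertex cannot be left against an arc, because its only predecessor has just been visited. An original vertex can be left against an arc, but its exit is cheaper.

Consequently one comparison of four kinds of moves handles all vertices and both players. We never have to follow the play after a move in the wrong direction, and neither dead ends nor ties need any analysis.

The proof is given in Section 2.1. Its only outside ingredient is the classical hardness of directed bipartite Vertex Geography. We reprove that in Section 2.2, so that the whole argument starting from quantified formulas can be checked here.

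## 2. Spe-paths for Shortest Path Game on undirected graphs

Our reduction starts from the following problem, which is PSPACE-hard on bipartite directed graphs (see [5] or Proposition 2).

**Definition** (Vertex Geography):

> GIVEN: A directed graph $D$ and a vertex $s$. Players $A$ and $B$ alternately extend a simple directed path from $s$ by one arc, with $A$ moving first. A player who cannot do so loses.
>
> QUESTION: Does $A$ have a winning strategy?

A *position* is a simple directed path starting in $s$. It is *winning* (for the decider) if some arc extends it to a losing position, and *losing* otherwise. Thus $A$ has a winning strategy if and only if the position $(s)$ is winning.

### 2.1. PSPACE-completeness

**Theorem 1.** *Shortest Path Game is PSPACE-complete on undirected graphs. It remains so on bipartite graphs with edge costs in $\{1,3,4,6\}$.*

**Proof.** Since no state is repeated, the game tree has height at most $2|V|$. Feasibility of a move is a reachability test among the unvisited states. Backward induction can therefore be carried out depth first in polynomial space, storing for each node of the current branch only the move under examination and the best pair of costs found so far.

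For hardness, take an instance of Vertex Geography on a bipartite directed graph. Replace every arc $(u,v)$ by a path $u\to a\to b\to v$ through two *new* vertices of its own. Call the original vertices *old* and the resulting directed graph $D$.

The winner does not change. A player who moves from $u$ to $a$ receives the forced reply $b$, and then either moves to $v$ or, if $v$ was visited before, loses. So the old moves are reproduced, and the only additional options are losing ones. Moreover, $D$ is bipartite and has no pair of opposite arcs. Color its two sides green and red, with $s$ green, and put

$$
k(v)=\begin{cases}1&\text{if $v$ is old,}\\ 4&\text{if $v$ is new.}\end{cases}
$$

The undirected graph $G$ consists of the vertices of $D$, a green vertex $z$, a red vertex $t$, and the following edges (see Figure 1):

- for each arc $(v,w)$ of $D$, the edge $\{v,w\}$ of cost $k(v)$;
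- for each vertex $v$ of $D$, an *exit* of cost $k(v)+2$, which joins $v$ to $t$ if $v$ is green and to $z$ if $v$ is red;
- the edge $\{z,t\}$ of cost $1$.

```
          1           4           4
    u --------- a --------- b --------- v
    |           |           |           |
    | 3         | 6         | 6         | 3
    |           |           |           |
    t           z           t           z
```

*Figure 1: The edges replacing an arc $(u,v)$ with $u$ green, together with the exits. For red $u$, interchange $t$ and $z$.*

The graph $G$ is bipartite and can be built in polynomial time. Player $A$ decides in the green vertices and $B$ in the red ones.

Every vertex of $D$ has an exit. So, as long as no exit has been used, the feasible moves are exactly those to unvisited neighbors. In particular, every position of $D$ is a node of the game tree of $G$.

If $B$ takes an exit, then $A$ finishes with $\{z,t\}$, since all other edges at $z$ cost at least $3$. Hence a player who takes an exit pays nothing afterwards, and the opponent pays at most $1$.

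**Claim.** *In a losing position the equilibrium move in $G$ is the exit. In a winning position it follows an arc of $D$ to a losing position.*

**Proof of claim.** Let $P$ be a position ending in $v$, and assume the claim for all longer positions. We list the possible moves of the decider, each with the total that this player pays from $v$ onwards.

1. *Taking the exit* costs exactly $k(v)+2$.

2. *Following an arc to a losing position* costs at most $k(v)+1$. Indeed, the edge costs $k(v)$, and by induction the opponent then takes the exit.

3. *Following an arc to a winning position* costs at least $k(v)+3$. By induction the opponent moves on to a losing position. There, again by induction, our player takes an exit, which costs at least $3$.

4. *Moving against an arc $(w,v)$* costs at least $k(v)+3$. If $v$ were new, then $w$ would be its only predecessor and would already lie on $P$. So $v$ is old and $w$ is new, and the edge alone costs $4=k(v)+3$.

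Move 1 is always available and is strictly better than moves 3 and 4. A move of type 2 is strictly better still, and it exists exactly if $P$ is winning. This proves the claim.

Now apply the claim to the position $(s)$. If it is losing, $A$ takes the exit and $c(A)=3$. If it is winning, $A$ moves to a new vertex, $B$ takes the exit there, and $A$ moves from $z$ to $t$. This gives $c(A)=2$ and $c(B)=6$. With $C_A=2$ and $C_B=6$ we therefore have a "yes"-instance if and only if $A$ wins Vertex Geography. ∎

**Remark 1.** Keep the directions of $D$, direct each exit away from $D$, and direct $\{z,t\}$ towards $t$. Then move 4 disappears, and the same proof gives the directed result [3, Theorem 1].

**Remark 2.** It is noted in [3] that the theorem survives if (R2) is replaced by a ban on using an edge twice. Our construction covers this variant too. Start from Edge Geography, where vertices may be repeated but arcs may not. This game is PSPACE-complete on bipartite directed graphs [1, Theorem 6.1], and the subdivision only inserts pairs of forced moves. Positions are now directed trails. Move 4 is still impossible in a new vertex, since its only entering arc has just been used. The comparison of costs is unchanged.

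### 2.2. Vertex Geography on bipartite directed graphs

The following result is not new. Its proof is the classical construction of [5, 7], arranged so that the graph is bipartite.

**Proposition 2** ([5]). *Vertex Geography is PSPACE-hard on bipartite directed graphs.*

**Proof.** It is PSPACE-hard to decide the truth of $F=\exists x_1\forall x_2\cdots\exists x_n\,\phi$, where $\phi$ is in conjunctive normal form [8]. Dummy variables ensure that the quantifiers alternate and that $n$ is odd.

Take vertices $s=p_1,\dots,p_{n+1}$ and $q_1,\dots,q_n$, and one vertex for each literal and each clause. For $i=1,\dots,n$ add the arcs

$$p_i\to x_i\to q_i,\qquad p_i\to\bar x_i\to q_i,\qquad q_i\to p_{i+1}.$$

For each clause $C$ add $p_{n+1}\to C$. For each literal $\ell$ of $C$ add the arc $C\to\ell$ if $\ell$ has odd index. If it has even index, add a path $C\to y_{C,\ell}\to\bar\ell$ through a further vertex. The graph is bipartite: one side consists of the $p_i,q_i$ with odd $i$, the literals of even index, and the clauses.

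Every play first runs to $p_{n+1}$, visiting all $q_i$ and one literal of each variable. This literal is chosen by $A$ for odd $i$ and by $B$ for even $i$. Declare the *unvisited* literals true. Next, $B$ chooses a clause $C$. From now on, whoever enters a literal vertex wins, since its only successor has been visited.

For a literal $\ell$ of $C$ with odd index, $A$ can enter $\ell$ exactly if $\ell$ is true. For one with even index, $A$ can move to $y_{C,\ell}$. Then $B$ is stuck if $\ell$ is true, and otherwise wins by entering $\bar\ell$. So $A$ wins from $C$ exactly if $C$ contains a true literal. Hence $A$ has a winning strategy if and only if $F$ is true. ∎
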